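\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\Delta}}
\newcommand{\hi}{\overline{\Delta}}
\newcommand{\lc}{\underline{c}}

\title{Online Learning for Equilibrium Pricing in Non-Convex Markets\\ with Two Uplifts per Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When suppliers have non-convex costs, there may be no per-unit price that clears the market. Operators therefore use \emph{uplifts}, which are lump sums paid for producing a specified quantity. With known costs, one uplift per supplier suffices. We ask whether such prices can be learned over $T$ periods when the costs are unknown. We consider $n$ myopic suppliers whose fixed costs are bounded and nondecreasing, but need not be convex or continuous. The operator posts supplier-specific prices, observes each supplier's production, and faces known but arbitrarily varying demands and network constraints. We give a deterministic algorithm with two uplifts per supplier whose unmet demand, cost regret, and payment regret are all $O(n\log T(\log\log T)^2)$, where payments are measured against the minimum production cost. For this benchmark, the minimax regret is $\Theta(nT)$ with no uplift and $\Theta(n\sqrt T)$ with one. It is $\Omega(n\log T\sqrt{\log\log T})$ even with arbitrary nonlinear prices and randomization. If the costs are Lipschitz apart from a start-up cost, a variant of the algorithm meets the demand in full in all but $O(n\log\log T)$ periods. Finally, when the costs vary in a Lipschitz manner with an observed $m$-dimensional context, the minimax regret is $nT^{m/(m+1)}$ up to logarithmic factors.
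\end{abstract}

\section{Introduction}

The classical theory of competitive equilibrium~\cite{walras,arrow} explains how one price per good can coordinate the decisions of many producers. This explanation depends on convexity, which often fails in practice. A power plant, for example, pays a cost to start each of its units and becomes more efficient as its load rises. At any price per unit of energy, it may prefer either to shut down or to run at capacity, so that no such price matches supply to demand~\cite{scarf}. Electricity markets respond by adding \emph{uplifts}, which are supplier-specific payments for producing a prescribed quantity~\cite{hogan,oneill,azizan}. One uplift per supplier is enough to support a least-cost dispatch with the least possible total payment.

Computing these payments requires the suppliers' cost functions, which are private. Jalota, Sun, and Azizan~\cite{jsa} proposed that the operator instead learn its prices from the quantities that suppliers choose to produce. They evaluate a policy by three metrics: unmet demand, cost regret, and payment regret. For fixed strongly convex costs and time-varying demand at a single location, they bound all three by $O(\sqrt T)$ using a uniform per-unit price. They leave open the case of non-convex costs, for which they anticipate supplier-specific prices, and the case of networked markets.

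Non-convexity changes the learning problem. With strongly convex costs, a small error in the price causes a small error in production. An uplift that is slightly too low can instead cause the supplier to shut down. The operator must also learn an entire function, because the quantity it wants from a supplier changes with the demand. If it experiments separately with many quantities, it risks a large shortage at each of them.

We show that a second uplift removes almost all of this difficulty. Along with the quantity it wants, the operator offers a nearby \emph{fallback} quantity at a payment that it already knows to be acceptable. A failed experiment then costs only the distance between the two quantities. Such experiments reveal only differences of costs. The main technical task is to combine these differences accurately while keeping large shortfalls rare.

\subsection{Contributions}

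Throughout, suppliers maximize their profit in each period, and their costs are bounded and nondecreasing. The operator knows the current demand and network constraints, may post a different price function to each supplier, and observes individual productions. Both costs and payments are compared with the minimum cost of meeting the demand.

Our main result (Section~\ref{sec:fixed}) concerns fixed cost functions. We give a deterministic algorithm that posts at most two uplifts per supplier and keeps all three regret metrics at $O(n\log T(\log\log T)^2)$. It needs no convexity or continuity of the costs, no structure on the network, and no knowledge of $T$. If the costs are Lipschitz apart from a start-up cost, a variant has the same regret and falls short of the demand in only $O(n\log\log T)$ periods. The dependence on $T$ in the latter bound is optimal among policies with polylogarithmic payment regret.

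We then show that two uplifts are necessary, and that more elaborate prices can help very little (Section~\ref{sec:limits}). For fixed costs, the minimax value of the largest of the three metrics is as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
Price function of each supplier & Lower bound & Upper bound\\
\hline
Linear & $\Omega(nT)$ & $O(nT)$\\
Linear with one uplift & $\Omega(n\sqrt T)$ & $O(n\sqrt T)$\\
Linear with two uplifts & $\Omega(n\log T\sqrt{\log\log T})$ & $O(n\log T(\log\log T)^2)$\\
Arbitrary & $\Omega(n\log T\sqrt{\log\log T})$ & $O(n\log T(\log\log T)^2)$\\
\hline
\end{tabular}
\end{center}

The lower bounds allow randomization and use only Lipschitz costs. They are proved for one supplier, and the factor $n$ comes from a network of $n$ separate nodes. In particular, regret $O(\log T)$ is unattainable. We do not determine the exact power of $\log\log T$.

Finally, we let each supplier's cost vary in a Lipschitz manner with an observed context of fixed dimension $m$ (Section~\ref{sec:context}). Two uplifts then give regret $O(nT^{m/(m+1)}\log^2T)$, and no price functions can improve the exponent.

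\section{Literature Review}

Pricing under non-convex costs has been studied extensively when the costs are known or reported. Proposals include pricing the integer decisions~\cite{oneill} and minimizing the total uplift~\cite{hogan}; see~\cite{liberopoulos} for a survey. We follow the framework of Azizan, Su, Dvijotham, and Wierman~\cite{azizan}, in which the operator announces a price function to each supplier and each supplier maximizes its own profit. In contrast to these works, we give the operator no description of the costs. Our online model and metrics come from Jalota, Sun, and Azizan~\cite{jsa}. Their work, like related work on optimizing from revealed preferences~\cite{roth}, uses linear prices and convexity. Our results use richer prices and make no claim about the best regret of a uniform price in convex markets.

Our work also draws on online posted pricing. Kleinberg and Leighton~\cite{kl} showed that learning one unknown value from accepted and rejected offers has regret $\Theta(\log\log T)$. Liu, Paes Leme, and Schneider~\cite{lps} obtained nearly optimal bounds for values that are linear in observed features. For a Lipschitz function of $m$ features, Mao, Paes Leme, and Schneider~\cite{mao} showed that the optimal pricing regret is $\Theta(T^{m/(m+1)})$. They also showed that, in one dimension, it drops from $\sqrt T$ to $O(\log T)$ if the loss is replaced by the absolute error of the guess. We obtain nearly the same improvement by adding an option to the offer, while the supplier remains free to walk away.

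The value of menus for learning has been recognized in revenue maximization. Zuo~\cite{zuo} showed that a menu can reveal a buyer's value at once, which gives constant regret. Dai, Lin, and Slivkins~\cite{dai} showed that menus of size two match minimax lower bounds for infinite menus in dynamic pricing. Feng, Ma, Peng, and Wan~\cite{feng} found a large benefit from limited price differentiation in two-sided markets. Our conclusion that two options are nearly as good as any number parallels that of~\cite{dai}. Our unknown, however, is an arbitrary monotone function for each supplier, and prescribed demands must be met while it is learned.

We use several established techniques. Optimizing against a valid bound on an unknown function goes back at least to Shubert~\cite{shubert}. Our tests adapt the asymmetric search of~\cite{kl}, and Lemma~\ref{lem:search} is a variant of their lower bound. We group scales by the binary decomposition used in Fenwick trees~\cite{fenwick}. The coarse-to-fine order of demands in our main lower bound resembles lower bounds for online Steiner trees~\cite{imase}.

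\section{Model}\label{sec:model}

We first describe the market (Section~\ref{sec:market}) and then the online problem (Section~\ref{sec:metrics}). Logarithms are in base two, and $T\ge16$.

\subsection{Market Model and Equilibrium Pricing}\label{sec:market}

Each supplier $i\in[n]$ has a nondecreasing cost function $c_i:[0,1]\to[0,1]$ with $c_i(0)=0$. The bounds of one are normalizations of known bounds on quantities and costs. We take $c_i$ to be lower semicontinuous, only so that the optima below exist. This class includes start-up costs, economies of scale, and any number of jumps at unknown locations.

The demand and the network are described by a nonempty compact set $\X\subseteq[0,1]^n$ of \emph{dispatches} that meet the demand. For a single location with demand $d\le n$, this is $\X=\{x\in[0,1]^n:\sum_ix_i=d\}$. In general, $\X$ may encode nodal demands, line capacities, losses, or non-convex power flow equations. The minimum production cost is
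\[
C^*(\X)=\min_{x\in\X}\sum_{i=1}^nc_i(x_i).
\]

The operator posts an upper semicontinuous \emph{price function} $p_i:[0,1]\to[0,\infty)$ to supplier $i$. The supplier produces a quantity $y_i$ that maximizes $p_i(y)-c_i(y)$ and is paid $p_i(y_i)$. A price function has \emph{at most $k$ uplifts} if
\[
p_i(y)=\lambda y+\sum_{r=1}^ku_r\one\{y=q_r\},\qquad \lambda,u_1,\dots,u_k\ge0.
\]
Our algorithms take $\lambda=0$, and we say that they \emph{offer $u_r$ for the quantity $q_r$}. Our upper bounds hold however suppliers break ties. In our lower bounds, suppliers choose the largest optimal quantity.

A supplier can always produce nothing, so its payment is at least its cost. Meeting the demand therefore requires a total payment of at least $C^*(\X)$. If the costs are known and $x^*$ is an optimal dispatch, then offering $c_i(x_i^*)$ for $x_i^*$ makes $x_i^*$ a best response. These equilibrium prices clear the market with minimum cost and minimum payment, using one uplift per supplier (cf.~\cite{azizan}).

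\subsection{Performance Metrics in the Online Setting}\label{sec:metrics}

In period $t\in[T]$, the operator observes a set $\X_t$, posts price functions $p_{it}$, and observes the productions $y_{it}$. The \emph{unmet demand}, \emph{cost regret}, and \emph{payment regret} are
\begin{gather*}
U_T=\sum_{t=1}^T\min_{x\in\X_t}\sum_{i=1}^n(x_i-y_{it})_+,\\
C_T=\sum_{t=1}^T\Big(\sum_{i=1}^nc_i(y_{it})-C^*(\X_t)\Big),\qquad
P_T=\sum_{t=1}^T\Big(\sum_{i=1}^np_{it}(y_{it})-C^*(\X_t)\Big).
\end{gather*}
At a single location, $U_T=\sum_t(d_t-\sum_iy_{it})_+$, and the first two metrics are those of~\cite{jsa}. In particular, a surplus cannot be stored to cover a later shortage.

The payment benchmark is what an informed operator pays when uplifts are allowed. In a convex market, it is at most the payment at the clearing price, which is the benchmark in~\cite{jsa}. Our upper bounds therefore also hold against that benchmark. Our lower bounds concern $P_T$ as defined here.

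\section{Fixed Cost Functions and Time-Varying Demand}\label{sec:fixed}

We present the algorithm and its guarantee in Section~\ref{sec:alg} and prove the guarantee in Section~\ref{sec:proof}. Section~\ref{sec:reliable} gives a variant with much smaller unmet demand.

\subsection{Algorithm with Near-Logarithmic Regret}\label{sec:alg}

The operator maintains lower bounds $\lc_{it}\le c_i$ and chooses a \emph{target dispatch}
\begin{equation}\label{eq:dispatch}
x_t\in\operatorname*{arg\,min}_{x\in\X_t}\sum_{i=1}^n\lc_{it}(x_i).
\end{equation}
Our lower bounds take finitely many values, so this minimum exists. The operator then tries to buy about $x_{it}$ from supplier $i$ for about $\lc_{it}(x_{it})$. We describe this step for one supplier and drop the index $i$.

\paragraph{Cells and increments.}
The \emph{cells of level $j\ge0$} are the intervals $[k2^{-j},(k+1)2^{-j})$ for $0\le k<2^j$, with the point $1$ added to the last one. Let $I_j(x)$ be the level-$j$ cell containing $x$, and let $v_j(x)$ be its left endpoint. Thus $v_0(x)=0$ and $0\le x-v_j(x)\le2^{-j}$. For $j\ge1$, the \emph{increment} of the cell $I=I_j(x)$ is
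\[
\Delta_I=c(v_j(x))-c(v_{j-1}(x))\ge0.
\]
It is zero if $I$ is the left half of its parent cell. By telescoping and by monotonicity of $c$,
\begin{equation}\label{eq:increments}
c(v_a(x))=\sum_{j=1}^a\Delta_{I_j(x)},\qquad\text{and}\qquad\sum_{I\text{ of level }j}\Delta_I\le1\quad\text{for each }j.
\end{equation}
The algorithm keeps an interval $[\lo_I,\hi_I]$ containing $\Delta_I$, whose \emph{width} is $w_I=\hi_I-\lo_I$. When the target $x$ is clear, the subscript $j$ stands for $I_j(x)$, and $v_j$ stands for $v_j(x)$.

Offering the two quantities $v_{j-1}$ and $v_j$ compares $\Delta_j$ with the difference of their payments, at a shortfall of at most $2^{1-j}$. A binary search for every increment would lead to regret of order $\log^2T$ per supplier. To do better, we compare $v_{j-1}$ with a point $v_a$ that is much closer to the target. Only one of the two responses is then expensive, and we can make that response rare. This requires accurate knowledge of the increments between levels $j$ and $a$, which the following schedule provides.

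\paragraph{The precision schedule.}
Let $g(a)$ be the largest power of two that divides $a\ge1$. A \emph{pair} is $(a,j)$ with $a-g(a)<j\le a$, and its \emph{tolerance} is
\[
\tau(a,j)=2^{-a}\,6^{-g(a)}\,3^{a-j}.
\]
Summing geometric series gives
\begin{equation}\label{eq:tolerance}
\sum_{j<r\le a}\tau(a,r)\le\frac{\tau(a,j)}2,\qquad\sum_{a-g(a)<r\le a}\tau(a,r)\le2^{-a-g(a)-1}.
\end{equation}
We order the pairs by increasing $a$ and, for equal $a$, by decreasing $j$. The pair $(a,j)$ is \emph{violated} at the target if $w_j>\tau(a,j)$. Algorithm~\ref{alg:main} works on the first violated pair.

\begin{algorithm}[ht]
\DontPrintSemicolon
For each supplier, set $[\lo_I,\hi_I]=[0,0]$ if $I$ is a left half and $[\lo_I,\hi_I]=[0,1]$ otherwise\;
\For{$t=1,2,\dots$}{
Set $L_t=\lceil\log(t+1)\rceil$ and, for each supplier, $\lc_t(x)=\sum_{j=1}^{L_t}\lo_{I_j(x)}$\;
Observe $\X_t$ and choose the target dispatch by~\eqref{eq:dispatch}\;
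\ForEach{supplier, at its own target}{
\eIf{no pair $(a,j)$ with $a\le L_t$ is violated}{
Offer $1/t+\sum_{r\le L_t}\hi_r$ for $v_{L_t}$\;
}{
Let $(a,j)$ be the first violated pair\;
Set $s=\max\{\tau(a,j),\,2^{-1-(a-j)/2}w_j\}$ and $\gamma=\min\{\hi_j-s,\ 2\lo_j+2^{-j}\}$\;
Set $B=1/t+\sum_{r<j}\hi_r$\;
Offer $B$ for $v_{j-1}$, and offer $B+\gamma+\sum_{j<r\le a}\hi_r$ for $v_a$\;
\eIf{the supplier produces $v_a$}{$\hi_j\gets\gamma+\sum_{j<r\le a}w_r$\;}{$\lo_j\gets\gamma$\;}
}}}
\caption{Equilibrium Pricing with Two Uplifts}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $n$ myopic suppliers have fixed nondecreasing costs as in Section~\ref{sec:market}. For every sequence $\X_1,\X_2,\dots$ and every $T$, Algorithm~\ref{alg:main} posts at most two uplifts per supplier in each period and satisfies
\[
\max\{U_T,C_T,P_T\}=O\big(n\log T(\log\log T)^2\big).
\]
The same bound holds for $\sum_{t\le T}\|x_t-y_t\|_1$, the total distance between the productions and the feasible dispatches $x_t\in\X_t$. The implied constant is absolute.
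\end{theorem}

As in~\cite{jsa}, we bound the three metrics through a single quantity. Ours separates across suppliers, which is why the network plays no further role.

\begin{proposition}[Unified Regret Bound]\label{prop:unified}
Suppose that $\lc_{it}\le c_i$ and that $x_t$ satisfies~\eqref{eq:dispatch}. Define the \emph{loss}
\[
\ell_{it}=(x_{it}-y_{it})_++\big(p_{it}(y_{it})-\lc_{it}(x_{it})\big)_+.
\]
Then $\max\{U_T,C_T,P_T\}\le\sum_{i,t}\ell_{it}$.
\end{proposition}

\begin{proof}
Since $x_t\in\X_t$, the first terms of the losses bound $U_T$. Since $\sum_i\lc_{it}(x_{it})\le C^*(\X_t)$, the second terms bound $P_T$. Finally, $C_T\le P_T$ because every payment covers the supplier's cost.
\end{proof}

\begin{remark}[Computation]
Apart from bookkeeping, each period requires one dispatch problem~\eqref{eq:dispatch}, in which every cost is a step function on at most $2t$ cells. At a single location, whether a choice of cells contains a feasible dispatch depends only on the sum of their left endpoints. Dynamic programming then solves~\eqref{eq:dispatch} in time polynomial in $n$ and $t$. For general sets $\X_t$, we assume that a solver is available.
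\end{remark}

\subsection{Proof Details of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a supplier, and let $L=L_T$ and $\kappa=1+\log L$. We show that its total loss is $O(L\kappa^2)$ for every sequence of targets. We call a period with two offers a \emph{test} of the pair $(a,j)$ on the cell $I_j(x)$. The supplier \emph{accepts} the test if it produces $v_a$ and \emph{declines} if it produces $v_{j-1}$.

\begin{lemma}[Validity and Progress]\label{lem:valid}
The supplier always produces an offered quantity, and $\Delta_I\in[\lo_I,\hi_I]$ at all times. A decline increases $\lo_j$, and an acceptance decreases $\hi_j$ by at least $s/2$.
\end{lemma}

\begin{proof}
Suppose that all intervals are valid at the start of period $t$. By~\eqref{eq:increments}, the offer for $v_{j-1}$ in a test gives a profit of at least $1/t$, as does the single offer in any other period. Quantities that are not offered give no positive profit, so the supplier takes an offer. In a test we have $w_j>0$, so $I_j(x)$ is a right half and $v_{j-1}<v_j\le v_a$. The two offered quantities are therefore distinct.

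The profit from $v_a$ minus the profit from $v_{j-1}$ is
\[
\gamma-\Delta_j+\sum_{j<r\le a}(\hi_r-\Delta_r).
\]
Hence a decline implies $\Delta_j\ge\gamma$, and an acceptance implies $\Delta_j\le\gamma+\sum_{j<r\le a}w_r$. Both updates are valid. Since $s<w_j$ and $\lo_j\ge0$, we have $\lo_j<\gamma\le\hi_j-s$. The pairs $(a,r)$ with $r>j$ are not violated, so~\eqref{eq:tolerance} gives $\sum_{j<r\le a}w_r\le s/2$. This proves the last claim.
\end{proof}

In particular, widths never increase, and $\lc_t(x)\le c(v_{L_t}(x))\le c(x)$. Thus Proposition~\ref{prop:unified} applies.

\begin{lemma}[Precision along a Path]\label{lem:path}
Let $b\le L$. If no pair $(a,j)$ with $a\le b$ is violated at $x$, then $w_j\le2^{-b-2}$ for every $j\le b$, and $\sum_{j\le b}w_j\le\kappa2^{-b-2}$.
\end{lemma}

\begin{proof}
Start from $a=b$ and repeatedly replace $a$ by $a-g(a)$ until reaching zero. Each step deletes the lowest nonzero binary digit. The blocks $(a-g(a),a]$ obtained in this way partition $\{1,\dots,b\}$, and there are at most $\kappa$ of them. For each one, the digits already deleted sum to less than $g(a)$, so $a+g(a)\ge b+1$. By~\eqref{eq:tolerance}, the widths in each block sum to at most $2^{-b-2}$.
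\end{proof}

We can now bound the loss in one period. Without a test, Lemma~\ref{lem:path} gives
\[
\ell_t\le1/t+(\kappa+1)2^{-L_t}\le(\kappa+2)/t.
\]
These periods contribute $O(\kappa L)$ in total.

Consider a test of $(a,j)$. Lemma~\ref{lem:path} with $b=a-1$ gives $\sum_{r<a}w_r\le\kappa2^{-a-1}$. If $j<a$, then also $w_a\le\tau(a,a)\le2^{-a-1}$, and either payment exceeds $\lc_t(x)$ by at most $1/t+\sum_{r\le a}w_r$. If $j=a$, the excess is at most $1/t+\sum_{r<a}w_r+\gamma-\lo_a$. The shortfall is at most $2^{-a}$ after an acceptance and $2^{1-j}$ after a decline. Therefore
\begin{equation}\label{eq:loss}
\ell_t-\frac1t\le(\kappa+1)2^{-a}+2^{1-j}\,\one\{\text{decline}\}+(\gamma-\lo_a)\,\one\{j=a\}.
\end{equation}

\begin{lemma}[Loss at One Level]\label{lem:level}
For each $a\le L$, the right side of~\eqref{eq:loss}, summed over all tests of pairs with first coordinate $a$, is $O(\kappa g(a))$.
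\end{lemma}

\begin{proof}
Write $g=g(a)$ and $h=2^{-a}$.

\emph{Tests with $j<a$.} Fix $j$ and a cell $I$ of level $j$. Let $D=a-j\in[1,g)$ and $\beta=2^{-1-D/2}$. By Lemma~\ref{lem:path}, a test of $(a,j)$ on $I$ can occur only when
\[
6^{-g}h<w_I\le h.
\]
In this range $\hi_I\le2\lo_I+2^{-j}$, so $\gamma=\hi_I-s$. An acceptance multiplies the width by at most $1-\beta/2$, so there are $O(g2^{D/2})$ acceptances. A decline leaves the width equal to $s$. It therefore either multiplies the width by $\beta$ or is the last test of this pair on $I$. So there are $O(1+g/D)=O(g/D)$ declines. The contribution of $I$ is
\[
O\Big(\kappa h\,g2^{D/2}+2^{-j}\frac gD\Big)=2^{-j}\,O\Big(\kappa g2^{-D/2}+\frac gD\Big).
\]
Summing over the $2^j$ cells and then over $D$ gives $O(\kappa g+g\log g)=O(\kappa g)$.

\emph{Tests with $j=a$.} Fix a cell $I$ of level $a$. Here $s=\max\{\tau(a,a),w_I/2\}$. Call a decline \emph{capped} if $\gamma=2\lo_I+h$. A capped decline doubles $\lo_I+h$, so there are at most $\log(1+\Delta_I/h)$ of them.

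An acceptance leaves the width at $\gamma-\lo_I\le\min\{w_I/2,\Delta_I+h\}$. In an uncapped decline, $w_I-s\le\lo_I+h$ and the new width is $s$. Either $s=\tau(a,a)$, and this is the last test of the pair on $I$, or $s=w_I/2\le\Delta_I+h$. Thus, except for capped declines and the last test, every test at least halves the width and leaves it at most $\Delta_I+h$. Since $\tau(a,a)=6^{-g}h$, the total number of tests is
\[
O\big(g+\log(1+\Delta_I/h)\big)=O(g+\Delta_I/h).
\]

It remains to sum the terms $\gamma-\lo_I$. Over declines, they telescope to at most $\Delta_I$. Over acceptances, they are the new widths, which start at most at $\Delta_I+h$ and at least halve each time. They thus sum to at most $2(\Delta_I+h)$. The contribution of $I$ is therefore $O(\kappa(gh+\Delta_I))$. By~\eqref{eq:increments}, the sum over the $2^a$ cells is $O(\kappa g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
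At most $L/2^r$ integers $a\le L$ have $g(a)=2^r$, so $\sum_{a\le L}g(a)\le\kappa L$. By Lemma~\ref{lem:level}, each supplier's total loss is $O(\kappa^2L)$. Proposition~\ref{prop:unified} gives the first claim. The second follows because $y_{it}\le x_{it}$ in every period, so that $\|x_t-y_t\|_1\le\sum_i\ell_{it}$.
\end{proof}

\subsection{Meeting the Demand in Almost Every Period}\label{sec:reliable}

An operator may regard a shortage as much worse than an overpayment. If the only jump in a cost function is a start-up cost, it can round quantities up instead of down. The fallback then exceeds the target, except in tests of the very first increment. We say that a cost is \emph{Lipschitz after start-up} if it is $1$-Lipschitz on $(0,1]$. Any other known Lipschitz constant reduces to this case by changing the unit of money.

\begin{theorem}\label{thm:reliable}
Suppose that the costs are fixed and Lipschitz after start-up.
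\begin{enumerate}
\item[(i)] A deterministic policy with at most two uplifts per supplier has cost and payment regret $O(n\log T(\log\log T)^2)$, has $U_T=O(n\log\log T)$, and has positive unmet demand in only $O(n\log\log T)$ periods.
\item[(ii)] Fix $b>0$ and let $n=1$. Any randomized policy with arbitrary price functions that has $\EE P_T\le(\log T)^b$ on all such instances has $\EE U_T=\Omega(\log\log T)$ on one of them.
\end{enumerate}
\end{theorem}

As in the definition of $U_T$, excess production in part (i) counts toward cost and payment regret but not toward unmet demand. The proof is in Appendix~\ref{app:reliable}.

\section{Limits of Posted Price Functions}\label{sec:limits}

We now ask how much the operator gains from richer price functions, and how much it loses with simpler ones.

\subsection{Arbitrary Price Functions}

\begin{theorem}\label{thm:lower}
For every randomized policy with arbitrary price functions, there are fixed costs with slopes in $[1/4,3/4]$ and a sequence of singleton sets $\X_t$, chosen in advance, such that
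\[
\max\{\EE U_T,\EE P_T\}=\Omega\big(n\log T\sqrt{\log\log T}\big).
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
We perturb a linear cost at $\Theta(\log T)$ scales. Each interval of length $h$ contains $K$ plateaus of unknown height. Their shape ensures that any price function reveals at most one bit about a given height in each period. The demand then stays for a long time at the center of one plateau, chosen at random. Learning the $K$ heights in advance requires the supplier to visit each plateau while the demand is elsewhere, which costs about $Kh$. Learning the relevant height afterward is a posted-price search, which costs about $(h/K)\log\log T$. We take $K$ of order $\sqrt{\log\log T}$ and sum over intervals and scales. Appendix~\ref{app:lower} gives the complete proof.
\end{proof}

\subsection{Fewer than Two Uplifts}

\begin{theorem}\label{thm:one}
For fixed costs as in Section~\ref{sec:market}, the minimax value of $\max\{\EE U_T,\EE C_T,\EE P_T\}$ is $\Theta(n\sqrt T)$ over policies with at most one uplift per supplier. It is $\Theta(nT)$ over policies with no uplift. Both lower bounds hold for randomized policies and costs with slopes in $[1/4,3/4]$.
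\end{theorem}

Thus the form of prices that suffices under complete information has polynomial regret under incomplete information. With economies of scale, the linear part of the price supports only shutting down and running at capacity, so it cannot provide a nearby fallback. The proof is in Appendix~\ref{app:one}.

\section{Time-Varying Cost Functions}\label{sec:context}

Following~\cite{jsa}, we now let costs vary with contexts, such as fuel prices or weather, that the operator sees before posting prices. The cost of supplier $i$ in period $t$ is $c_i(\cdot\,;\theta_{it})$, where $\theta_{it}\in[0,1]^m$. Each function $c_i(\cdot\,;\theta)$ satisfies the assumptions of Section~\ref{sec:market}, and
\begin{equation}\label{eq:lipschitz}
|c_i(x;\theta)-c_i(x;\theta')|\le\|\theta-\theta'\|_\infty\qquad\text{for all }x,\theta,\theta'.
\end{equation}
The three metrics are defined using the costs of each period.

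\begin{theorem}\label{thm:context}
Fix $m\ge1$ and assume~\eqref{eq:lipschitz}. Given $T$, a deterministic policy with at most two uplifts per supplier satisfies
\[
\max\{U_T,C_T,P_T\}=O\big(nT^{m/(m+1)}\log^2T\big)
\]
for all sequences of contexts and sets $\X_t$. Every randomized policy with arbitrary price functions has $\max\{\EE U_T,\EE P_T\}=\Omega(nT^{m/(m+1)})$ on some such instance.
\end{theorem}

The exponent is that of pricing a single fixed quantity with $m$ Lipschitz features, and our lower bound follows the idea of~\cite{mao}. So learning the cost of every quantity is harder than learning the cost of one by at most logarithmic factors. For comparison, the exponent obtained in~\cite{jsa} for strongly convex costs, Lipschitz supply functions, and a uniform price is $(3m+4)/(3m+6)$. The proof of Theorem~\ref{thm:context} is in Appendix~\ref{app:context}.

\section{Discussion of Model Extensions and Future Work}

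Theorems~\ref{thm:main} and~\ref{thm:lower} place the power of $\log\log T$ between $1/2$ and $2$. In our upper bound, one factor arises because an increment is refined repeatedly as the search reaches finer levels. It would be interesting to know whether these refinements can be shared.

Our assumptions suggest three further questions. First, our prices differ across suppliers, and operators often want a large uniform component with small uplifts. Second, Algorithm~\ref{alg:main} treats each response as exact, so unobserved cost shocks would require a different estimator. Third, our suppliers are myopic. A forward-looking supplier could decline offers to raise its later payments, as in the example of~\cite{jsa}, and our guarantees do not cover this behavior.

\section{Conclusion}

We studied online equilibrium pricing for myopic suppliers with unknown bounded, nondecreasing costs and arbitrary known network constraints. For fixed costs, supplier-specific prices with two uplifts keep unmet demand, cost regret, and payment regret nearly logarithmic in the horizon. With the minimum production cost as the benchmark, one uplift cannot achieve this, and arbitrary price functions can improve the regret only by a power of $\log\log T$. For costs that are Lipschitz in an observed context, two uplifts also attain the optimal exponent.

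\appendix

\section{Technical Tools for the Lower Bounds}\label{app:tools}

Each lower bound uses a random instance with one supplier and $\X_t=\{d_t\}$, drawn independently of the policy. By conditioning on the policy's random seed, we may take the policy to be deterministic when bounding an expectation over instances. A lower bound on $\EE[U_T+P_T]$ then gives an instance on which $\max\{\EE U_T,\EE P_T\}$ is at least half as large.

For $n$ suppliers, take independent copies of the instance and set $\X_t=\{(d_{1t},\dots,d_{nt})\}$. Both $U_T$ and $P_T$ add across the copies. Given the other copies, the policy acts on any one copy as a single-supplier policy. The bound on $\EE[U_T+P_T]$ is therefore multiplied by $n$.

Let $\sigma_t=p_t(y_t)-c(y_t)\ge0$ be the supplier's profit. If the slopes of $c$ lie in $[1/4,3/4]$, then $(d-y)_++c(y)-c(d)\ge|y-d|/4$ for all $y$ and $d$. In that case,
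\begin{equation}\label{eq:Lambda}
U_T+P_T\ \ge\ \Lambda:=\sum_{t=1}^T\Big(\sigma_t+\frac{|y_t-d_t|}4\Big).
\end{equation}

The next lemma adapts the lower bound of Kleinberg and Leighton~\cite{kl} to a loss in which overpayment has a small weight.

\begin{lemma}[Threshold Search]\label{lem:search}
Fix $b>0$ and let $T$ be sufficiently large. Let $(\log T)^{-b}\le\delta\le1$, $M\ge\lfloor\sqrt T\rfloor$, and $Q=\lfloor\frac12\log\log T\rfloor$. Let $z$ be uniform on $[0,1]$. A deterministic searcher adaptively chooses real thresholds $\xi_1,\dots,\xi_M$. After each, it learns only whether $z<\xi_t$ (an acceptance) or not (a decline). If $N$ is the number of declines, then
\[
\EE\Big[N+\delta\sum_{t=1}^M(\xi_t-z)_+\Big]\ge\frac Q2.
\]
\end{lemma}

\begin{proof}
Let $A=\lceil4Q^2/\delta\rceil$ and $s_k=A^{2^{k-1}}$, so that $s_k=A\prod_{r<k}s_r$. Since $\log s_Q=O(\sqrt{\log T}\log\log T)$, we have $s_Q\le M$ for large $T$.

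Suppose that the quantity inside the expectation is less than $Q$ at $z$. Let $k\le Q$ be the least positive integer for which the first $s_k$ rounds contain fewer than $k$ declines. These rounds then contain exactly $k-1$ declines, and the $r$-th decline occurs by round $s_r$. For a given $k$, there are thus at most $\prod_{r<k}s_r=s_k/A$ possible transcripts of the first $s_k$ rounds.

Each such transcript has at least $s_k-Q\ge s_k/2$ acceptances. If $\xi$ is its smallest accepted threshold, then $0<\delta(s_k/2)(\xi-z)<Q$. This confines $z$ to an interval of length $2Q/(\delta s_k)$. Summing over transcripts and over $k$, the set of such $z$ has measure at most $2Q^2/(\delta A)\le1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reliable}}\label{app:reliable}

\paragraph{Part (i).}
We modify Algorithm~\ref{alg:main}. Set $\lc_t(0)=0$, and make no offer to a supplier whose target is zero. Its loss is then zero. For $x\in(0,1]$, let
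\[
v_0(x)=0,\qquad v_j(x)=2^{1-j}\lceil2^{j-1}x\rceil\quad(j\ge1).
\]
The cells of level $j\ge1$ are now the $2^{j-1}$ subintervals of $(0,1]$ on which $v_j$ is constant, and increments are defined as before. The first increment is $c(1)$, with initial interval $[0,1]$. For $j\ge2$, the initial interval is $[0,0]$ if $v_j=v_{j-1}$ and $[-2^{1-j},0]$ otherwise. We use
\[
\gamma=\hi_j-s,\qquad\lc_t(x)=\sum_{j\le L_t}\lo_{I_j(x)}-2^{1-L_t}.
\]
The Lipschitz assumption makes the initial intervals valid. It also gives $\lc_t\le c$ whenever the intervals are valid.

If the payment prescribed for $v_a$ is negative, we omit that offer. The supplier would have declined it, so the update is unaffected. The quantities in a test are distinct, because $v_a>0=v_0$ when $j=1$, and $v_a\le v_j<v_{j-1}$ when $j\ge2$. We also have $\gamma>\lo_j$, since $s<w_j$. Hence Lemmas~\ref{lem:valid} and~\ref{lem:path} hold with the same proofs.

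If the supplier produces $v_k$ with $k\ge1$, there is no shortfall, and
\[
\ell_t\le\frac1t+\sum_{r\le k}w_r+\sum_{k<r\le L_t}2^{1-r}+2^{1-L_t}=\frac1t+\sum_{r\le k}w_r+2^{1-k}.
\]
The final bound also holds for $k=0$, since the shortfall is at most one and $\lc_t\ge-1$. Periods without a test therefore have loss $O(\kappa/t)$. Since $w_a\le2^{1-a}$ at all times, Lemma~\ref{lem:path} shows that a test of $(a,j)$ has loss at most
\[
1/t+O(\kappa2^{-a})+2^{2-j}\,\one\{\text{decline}\}.
\]

The counting argument in the first case of Lemma~\ref{lem:level} now applies to every $D=a-j\ge0$, since tested widths lie in $(6^{-g(a)}2^{-a},2^{1-a}]$. For each pair and cell, it gives $O(g(a)2^{D/2})$ acceptances and $O(g(a)/(D+1))$ declines. Summing as before bounds each supplier's loss by $O(\kappa^2L)$.

A supplier produces less than its target only when it declines a test with $j=1$. The pair $(a,1)$ exists only when $a$ is a power of two. Then $g(a)=a=D+1$, so the pair has $O(1)$ declines on the single cell of level one. Each supplier thus falls short in $O(\kappa)=O(\log\log T)$ periods, by at most one unit each time.

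\paragraph{Part (ii).}
Let $d_t=1$ and $c(y)=z\one\{y>0\}$, with $z$ uniform on $[0,1]$. Put $\xi_t=\sup_{y>0}p_t(y)-p_t(0)$. If $z>\xi_t$, the supplier produces zero. If $z<\xi_t$, it produces the largest maximizer of $p_t$. Ties have probability zero. The policy is therefore a threshold search, and $\sigma_t\ge(\xi_t-z)_+$.

With $N$ declines, we have $N\le U_T$ and $\sum_t\sigma_t=P_T+zN$. Lemma~\ref{lem:search} with $\delta=(\log T)^{-b}$ gives
\[
Q/2\le\EE[N+\delta(P_T+N)]\le2\,\EE U_T+\delta\,\EE P_T.
\]
Averaging over the policy's seed and using $\delta\,\EE P_T\le1$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $T$ be large, let $Q$ be as in Lemma~\ref{lem:search}, and set
\[
L=\lfloor\tfrac14\log T\rfloor,\qquad M=\lfloor\sqrt T\rfloor,\qquad\delta=\frac1{4L},\qquad K=\lfloor\sqrt Q\rfloor.
\]

\paragraph{The cost function.}
For each level $j=0,\dots,L-1$, divide $[0,1]$ into $4^j$ equal intervals. Divide the middle half of each such interval $I$ into $K$ equal open intervals, called the \emph{blocks} of $I$. A block $J$ has length $|J|=|I|/(2K)$. Let $\varphi_J(y)$ be the distance from $y$ to the complement of $J$. Draw independent heights $z_J$ uniformly from $[0,|J|/4]$, and define
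\[
c(y)=\frac y2+\delta\sum_J\min\{z_J,\varphi_J(y)\}.
\]
The blocks of one level are disjoint, so the perturbation is $\delta L$-Lipschitz. Thus the slopes of $c$ lie in $[1/4,3/4]$ and $c(0)=0$. By~\eqref{eq:Lambda}, it suffices to show that $\EE\Lambda=\Omega(LK)$.

\paragraph{The demands.}
Process the levels in increasing order, and the intervals of each level from left to right. Call an interval $I$ \emph{fresh} if its interior contains no earlier demand. For each fresh $I$, choose one of its blocks $J(I)$ uniformly and independently, and demand its midpoint for $M$ consecutive periods. We call these periods the \emph{phase} of $I$. There are at most $4^L\le\sqrt T$ phases, and any remaining periods have demand $1/2$.

Fewer than $4^j/3$ distinct demands precede level $j$, and each demand of level $j$ lies inside its own interval. The fresh intervals of each level therefore have total length at least $2/3$.

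\paragraph{The cost of early visits.}
For a block $J$ of a fresh interval $I$, let $V_J$ indicate that $y_t\in J$ in some period before the phase of $I$. In such a period, $d_t$ is outside the interior of $I$, so $|I|\le4|y_t-d_t|$. Each $y_t$ belongs to at most one block per level. Summing a geometric series gives
\begin{equation}\label{eq:visits}
\sum_{I\text{ fresh}}\ \sum_{J\text{ block of }I}|I|\,V_J\le\frac{16}3\sum_t|y_t-d_t|\le22\Lambda.
\end{equation}

\paragraph{One bit per period.}
Fix an interval $I$ and one of its blocks $J$. Write $z=z_J$ and $Z=|J|/4=|I|/(8K)$. Let $\G$ consist of all the other heights and all the demands chosen before $I$ is processed. Condition on a value of $\G$ for which $I$ is fresh. Then $z$ and $J(I)$ are independent and uniform, and $c=c_0+\delta\min\{z,\varphi_J\}$ for a fixed function $c_0$.

For any price function $p$, we have the pointwise identity
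\[
p-c=\max\{p-c_0-\delta z,\ p-c_0-\delta\varphi_J\}.
\]
Let $F=\max_y(p-c_0)(y)$, $F'=\max_y(p-c_0-\delta\varphi_J)(y)$, and $\xi=(F-F')/\delta$. Taking $y=0$ shows that $F'\ge0$. There are two cases.
\begin{itemize}
\item If $z<\xi$ (an acceptance), the supplier produces the largest maximizer $y$ of $p-c_0$. Since $F-\delta\varphi_J(y)\le F'<F-\delta z$, we have $\varphi_J(y)>z$, and so $y\in J$. The profit is $F-\delta z\ge\delta(\xi-z)$.
\item If $z>\xi$ (a decline), the supplier produces the largest maximizer $y$ of $p-c_0-\delta\varphi_J$. Since $F-\delta z<F'\le F-\delta\varphi_J(y)$, we have $\varphi_J(y)<z\le Z$. So $y$ is at distance at least $Z$ from the midpoint of $J$.
\end{itemize}
Within each case, $y$ does not depend on $z$. Given $\G$ and $J(I)$, the history through the phase of $I$ is therefore determined by the sequence of acceptances and declines. Only finitely many thresholds can arise in this way, so ties have probability zero.

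\paragraph{The cost of one block.}
Let $\Lambda_I$ be the part of $\Lambda$ incurred in the phase of $I$. We claim that
\begin{equation}\label{eq:block}
\EE\big[\Lambda_I\one\{J(I)=J\}+|I|\,V_J\ \big|\ \G\big]\ge\frac{|I|}{128}.
\end{equation}
Follow the history before the phase in which every response is a decline. Let $\xi^*$ be its largest threshold, with $\xi^*=0$ if there are no earlier periods. If $z<\xi^*$, then some acceptance occurs before the phase, so $V_J=1$. Hence~\eqref{eq:block} holds if $\xi^*\ge Z/2$.

Suppose that $\xi^*<Z/2$. With probability $1/(2K)$, we have both $z>Z/2$ and $J(I)=J$. On this event, the history before the phase is fixed and $z$ is uniform on $(Z/2,Z]$. During the phase, an acceptance adds at least $\delta(\xi-z)$ to $\Lambda_I$, and a decline adds at least $Z/4$. After rescaling $(Z/2,Z]$ to $(0,1]$, we see that $\Lambda_I$ is at least $Z/4$ times the loss in Lemma~\ref{lem:search}. That lemma applies with $b=1$ and gives
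\[
\EE\big[\Lambda_I\one\{J(I)=J\}\mid\G\big]\ge\frac1{2K}\cdot\frac Z4\cdot\frac Q2=\frac{|I|\,Q}{128K^2}\ge\frac{|I|}{128}.
\]
This proves~\eqref{eq:block}.

Finally, multiply~\eqref{eq:block} by the indicator that $I$ is fresh, take expectations, and sum over all intervals and blocks. The phases are disjoint, so~\eqref{eq:visits} gives
\[
23\,\EE\Lambda\ge\frac K{128}\cdot\frac{2L}3=\Omega\big(\log T\sqrt{\log\log T}\big).
\]
The extension to $n$ suppliers follows from Appendix~\ref{app:tools}. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $K=\lfloor\sqrt T\rfloor$.

\paragraph{Upper bounds.}
Posting zero prices gives regret at most $nT$. With one uplift, run the following procedure for all suppliers in parallel. Start with $q=u=1/K$ and offer $u$ for $q$. If the supplier produces $q$, record $\hat c(q)=u-1/K$ and increase $q$ by $1/K$. Otherwise $c(q)\ge u$, and we increase $u$ by $1/K$.

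By monotonicity, $c(q)\ge u-1/K$ throughout. There are at most $K$ acceptances and $K$ refusals. After $2K$ periods, which contribute $O(nK)$ to each metric, every grid point satisfies $\hat c(q)\le c(q)\le\hat c(q)+1/K$, where $\hat c(0)=0$.

From then on, let $q(x)=\lfloor Kx\rfloor/K$ and $\lc(x)=\hat c(q(x))$. Dispatch by~\eqref{eq:dispatch}, and offer $\lc(x)+2/K$ for $q(x)$. This offer is accepted and has loss at most $3/K$. By Proposition~\ref{prop:unified}, the regret is $O(nK+nT/K)=O(n\sqrt T)$.

\paragraph{Lower bounds.}
Let $c_0$ be the continuous function with $c_0(0)=0$, slope $5/8$ on $[0,1/2]$, and slope $3/8$ on $[1/2,1]$. Divide $[1/4,3/4]$ into $K$ equal open intervals $J$, and define $\varphi_J$ as in Appendix~\ref{app:lower}. With independent uniform bits $z_J$, let
\[
c=c_0+\frac18\sum_Jz_J\varphi_J.
\]
Its slopes lie in $[1/4,3/4]$. Demand the midpoint of each $J$ for a phase of $K$ periods, and demand $1/2$ in any remaining periods.

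We have $c(y)>y\,c(1)$ on $(0,1)$. Hence $\lambda y-c(y)<\max\{0,\lambda-c(1)\}$ for every $y\in(0,1)$ and every $\lambda$. With no uplift, the supplier produces $0$ or $1$, so $\Lambda\ge T/16$. With one uplift at $q_t$, it produces $0$, $q_t$, or $1$.

In the latter case, charge to $J$ the terms of $\Lambda$ from its own phase and from the periods with $q_t\in J$. Each term is charged at most twice. Fix all bits except $z_J$, and compare the runs with $z_J=0$ and $z_J=1$.

If their productions ever differ, then $q_t\in J$ at the first such period, and one of the runs produces $0$ or $1$. That run charges at least $1/16$ to $J$.

If the productions never differ, consider any period in the phase of $J$. Either $|y_t-d_t|\ge|J|/4$, or $\varphi_J(y_t)\ge|J|/4$. In the second case, the profit in the run with $z_J=0$ is at least $|J|/32$, because the profit in the other run is nonnegative. The run with $z_J=0$ therefore charges at least $K|J|/32=1/64$ to $J$.

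The expected charge to each $J$ is thus at least $1/128$, and $\EE\Lambda\ge K/256$. Appendix~\ref{app:tools} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:context}}\label{app:context}

Let $N=\lfloor T^{1/(m+1)}\rfloor$, $\eta=1/N$, and $L=\lceil\log(N+1)\rceil$.

\paragraph{Upper bound.}
Partition $[0,1]^m$ into $N^m$ cubes of side $\eta$. For each supplier and cube, let $c^\circ$ be the cost function at the center of the cube. It is uniformly within $\eta/2$ of the cost at any context in the cube. Maintain intervals for the increments of $c^\circ$, with the cells and initial values of Algorithm~\ref{alg:main}. In each period, use the intervals of the cube containing the supplier's context, and dispatch with
\[
\lc(x)=\sum_{j\le L}\lo_{I_j(x)}-\eta.
\]

If $w_j\le4\eta$ for all $j\le L$ at the target, offer $\eta+\sum_{j\le L}\hi_j$ for $v_L$. Otherwise, let $j$ be the first level with $w_j>4\eta$, and set
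\[
\gamma=\min\{(\lo_j+\hi_j)/2,\ 2\lo_j+2\eta\},\qquad B=\eta+\sum_{r<j}\hi_r.
\]
Offer $B$ for $v_{j-1}$ and $B+\gamma$ for $v_j$. If the supplier produces $v_j$, set $\hi_j\gets\gamma+\eta$. Otherwise set $\lo_j\gets\gamma-\eta$.

The single offer and the fallback each give a profit of at least $\eta/2$, so the supplier takes an offer. The current increment differs from that of $c^\circ$ by at most $\eta$, so the updates are valid. Hence $\lc$ is a lower bound on the current cost, and Proposition~\ref{prop:unified} applies period by period.

Every test shrinks the tested interval. A decline with $\gamma=2\lo_j+2\eta$ doubles $\lo_j+\eta$. Every other test leaves a width of at most $w_j/2+\eta\le3w_j/4$. Each cell is therefore tested $O(L)$ times in each cube.

A period without a test has loss $O(L\eta)$. A test on a level-$j$ cell $I$ has loss at most $O(L\eta)+2^{1-j}+\Delta_I$, since $\gamma-\lo_I\le\Delta_I+2\eta$. By~\eqref{eq:increments}, the last two terms sum to $O(L^2)$ in each cube. Each supplier's total loss is thus
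\[
O(TL\eta+N^mL^2)=O\big(T^{m/(m+1)}\log^2T\big).
\]

\paragraph{Lower bound.}
Let $d_t=1$ and $c(y;\theta)=f(\theta)\one\{y>0\}$. On the grid $\{\eta,2\eta,\dots,1\}^m$, draw the values of $f$ independently and uniformly from $\{1/2,\ 1/2+\eta/4\}$. These values extend to a $1$-Lipschitz function on $[0,1]^m$ with range in $[1/2,3/4]$. Present each grid context for a phase of $N$ periods, and repeat the last context in any remaining periods. Every period contributes at least $\sigma_t+\frac14\one\{y_t=0\}$ to $U_T+P_T$.

Fix a grid context and the values of $f$ at all other grid points. Compare the two possible runs, which agree before the phase of this context. If either run produces zero during the phase, it incurs at least $1/4$. Otherwise, both runs choose the largest maximizer of $p_t$ on $(0,1]$ in every period of the phase, so they continue to agree. The run with the lower cost then has profit at least $\eta/4$ in each of these $N$ periods, and again incurs at least $1/4$. Therefore $\EE[U_T+P_T]\ge N^m/8=\Omega(T^{m/(m+1)})$. Appendix~\ref{app:tools} gives the bound for $n$ suppliers. \qed

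\end{document}
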